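# Global Evaluation Bounds for an Accelerated Fixed Point Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Saigal and Todd showed that a globally convergent fixed point algorithm can attain a high asymptotic efficiency when the Jacobian is Lipschitz continuous and nonsingular at the zeros. Their theorem does not bound the work done before the acceleration takes effect. We bound the total number of function evaluations for $n\ge2$ equations. Given a Lipschitz constant $K$ for the Jacobian, and a ball of radius $R$ that contains the zeros and has nonzero degree, our algorithm comes within $\varepsilon$ of a zero in $G+\log_\tau\log_2(R/\varepsilon)$ evaluations, where $\tau^{n+1}=\tau^n+1$. If the inverse Jacobian is bounded by $\mu$ at the zeros, then $G\le C^n(1+K\mu R)^n$, with $C$ an absolute constant. With no nonsingularity assumption, the mean of $G$ over right-hand sides in a ball of radius $\sigma$ is at most $C^n(1+KR^2/\sigma)^{(n-1)/2}$, provided each of these systems satisfies the degree condition. We show that no algorithm can lower either exponent.

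## 1. Introduction

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$ or the matrix norm it induces, and $B(x,r)$ is a closed ball. The letter $C$ denotes absolute constants, not always the same. We consider the computation of a zero of a mapping $\ell:\mathbb R^n\to\mathbb R^n$, or equivalently a fixed point of $x-\ell(x)$, from values of $\ell$ alone. As in Brent [3], we count function evaluations; arithmetic is exact and is not counted.

Saigal [15] made the simplicial fixed point algorithms converge quadratically, and Saigal and Todd [16] raised their efficiency by inserting $m$ chord steps in each cycle. They assume that $\ell'$ has Lipschitz constant $K$, that $\|\ell'(x)^{-1}\|\le\mu$ at every zero, and that Merrill's boundary condition holds. Their algorithm then converges globally, and all sufficiently late cycles use $n+m+1$ evaluations and give R-order at least $m+2$. The theorem does not say how late these cycles are, or what the earlier ones cost.

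Global bounds are known in other settings. For Lipschitz mappings in fixed dimension, a residual $\varepsilon$ costs on the order of $\varepsilon^{-(n-1)}$ evaluations; see Hirsch, Papadimitriou and Vavasis [8], Chen and Deng [5], and Chen and Teng [6]. Renegar [14] began an average case theory of piecewise linear path following. For one equation, Novak, Ritter and Woźniakowski [11] obtained an average cost of order $\log\log(1/\varepsilon)$ by combining bisection with secant steps. For randomly perturbed smooth problems on the $n$-dimensional ball, Attias, Dagan, Daskalakis, Yao and Zampetakis [1] obtained the bound $e^{O(n)}/\varepsilon$. This is the closest result in several variables that we know, although it concerns variational inequalities and counts running time.

Our purpose is to replace the asymptotic theorem of [16] by a bound on the whole computation. Suppose we are given $K$ and a ball of radius $R$ that contains all zeros and on which $\ell$ has nonzero degree. Merrill's condition implies that such a ball exists. Our algorithm finds a point certified to be within $\varepsilon\le R/2$ of a zero in at most

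$$G+\log_\tau\log_2(R/\varepsilon)$$

evaluations, where $\tau>1$ solves $\tau^{n+1}=\tau^n+1$ and $G$ does not depend on $\varepsilon$. Theorem 4.4 bounds $G$ as follows.

(a) Under the hypotheses of [16], $G\le C^n(1+K\mu R)^n$.

(b) If $\|\ell'(x)^{-1}\|\le\mu$ wherever $\|\ell(x)\|\le1/(K\mu^2)$, then $G\le C^n(1+K\mu R)^{n-1}$.

(c) For the system $\ell(x)=b$, with $b$ uniform in $B(0,\sigma)$ and the degree condition holding for each such $b$, the mean of $G$ is at most $C^n(1+KR^2/\sigma)^{(n-1)/2}$. No nonsingularity is assumed, and no bound on $\|\ell'\|$ enters.

None of the three exponents can be lowered, even by a randomized algorithm. The bound (a) is sharp up to a factor $C^n$, and (b) and (c) are sharp up to factors depending on $n$. The main contributions are the upper bound (c) and the lower bound for (a). The order $\tau$ exceeds the order per evaluation proved in [16], but it is the classical order of the secant method, and we claim neither novelty nor optimality for the term containing it.

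In section 2, we describe a bisection algorithm, which takes the place of path following; in section 3, we accelerate it; in section 4, we prove the upper bounds and extend (c) to smoother mappings; in section 5, we prove the lower bounds; and in section 6, we remove the need to know $K$ and $R$.

## 2. The Bisection Algorithm

We assume that $\ell$ is differentiable and that, for some $K>0$,

$$\|\ell'(x)-\ell'(y)\|\le K\|x-y\|\qquad\text{for all }x,y. \tag{2.1}$$

Then $\|\ell(y)-\ell(x)-\ell'(x)(y-x)\|\le\frac12K\|y-x\|^2$ by [12, 3.2.12]. Our global condition is the following.

**(D)** Every zero of $\ell$ has norm less than $R$, and the Brouwer degree of $\ell$ on $B(0,R)$ with respect to $0$ is nonzero.

Merrill's condition, as used in [16, section 5], provides $\delta>0$, a point $w$, a nonsingular matrix $M$ and a compact set $S$ such that $\ell(x)^TM(y-w)>0$ whenever $x\notin S$ and $\|y-x\|\le\delta$. All zeros then lie in $S$, and on large spheres $\ell$ is linearly homotopic to $M(x-w)$. Hence (D) holds as soon as $S$ is interior to $B(0,R)$.

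Let $e^1,\dots,e^n$ be the unit vectors. To *examine* a pair $(x,h)$, $h>0$, we evaluate $\ell$ at $x$ and at the $n$ points $x+(h/\sqrt n)e^j$. We form the forward difference matrix $A$ and the affine mapping $L(y)=\ell(x)+A(y-x)$. The pair *passes* if $A$ is nonsingular and

$$Kh\|A^{-1}\|\le\tfrac18,\qquad\|A^{-1}\ell(x)\|\le h. \tag{2.2}$$

This is a test of Kantorovich type. We write $s(A)$ for the least singular value of $A$.

**Lemma 2.1.** We have $\|A-\ell'(x)\|\le Kh/2$, and $\|\ell(y)-L(y)\|\le Kh^2/2$ for $y\in B(x,h/2)$.

**Proof.** Each column of $A-\ell'(x)$ has norm at most $Kh/(2\sqrt n)$, which gives the first bound. The second quantity is then at most $Kh^2/8+Kh^2/4$. ∎

**Lemma 2.2.** (i) If $(x,h)$ passes, then $y\mapsto y-A^{-1}\ell(y)$ maps $B(x,2h)$ into itself with Lipschitz constant $\frac12$. Its fixed point $x^*$ is a zero of $\ell$, and $\|\ell'(x^*)^{-1}\|\le2\|A^{-1}\|$.

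(ii) If some $y\in B(x,h/2)$ has $\|\ell(y)\|\le Kh^2$ and $s(\ell'(y))\ge9Kh$, then $(x,h)$ passes, and $\|A^{-1}\|\le2\|\ell'(y)^{-1}\|$.

**Proof.** (i) On $B(x,2h)$ we have $\|I-A^{-1}\ell'(y)\|\le\frac52Kh\|A^{-1}\|\le\frac12$, and the center moves by at most $h$. All three statements follow.

(ii) Since $\|A-\ell'(y)\|\le Kh$, we have $s(A)\ge\frac89s(\ell'(y))\ge8Kh$. Also $\|L(y)\|\le\frac32Kh^2$. Thus $A^{-1}\ell(x)=A^{-1}L(y)-(y-x)$ has norm at most $\frac3{16}h+\frac12h$. ∎

Let $h_i=2^{-i}R$ for $i\ge0$. A *cube of level $i$* is a closed cube of the grid $(h_i/\sqrt n)\mathbb Z^n$; its diameter is $h_i$. A *face of level $i$* is an $(n-1)$-dimensional face of such a cube. Cubes and faces are both called *cells*. The unit ball has volume at most $(5/\sqrt n)^n$, so

$$\text{a ball of radius }r\text{ meets at most }5^n(1+r/h_i)^n\text{ cubes of level }i. \tag{2.3}$$

To examine a cell $F$ of level $i$ is to examine $(x,h_i)$, where $x$ is its center. We call $F$ *clear* if $\|L(y)\|>Kh_i^2/2$ for all $y\in F$. We call it *low* if $\|\ell(y)\|\le Kh_i^2$ for some $y\in F$. By Lemma 2.1, a cell that is not clear is low.

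**Lemma 2.3.** Suppose the boundary of a cube $Q$ is a finite union of clear faces. Then $\ell$ has no zero on this boundary, and its degree on $Q$ can be computed with no further evaluations.

**Proof.** For each of these faces $F$, let $u_F$ be the unit vector pointing to the point of least norm in the convex set $L(F)$. Lemma 2.1 gives $u_F^T\ell>0$ on $F$.

Triangulate the boundary so that each simplex lies in one of the faces. Label each vertex $v$ with any vector $g(v)$ such that $u_F^Tg(v)>0$ for all $F$ containing $v$. These linear inequalities are consistent, because $\ell(v)$ satisfies them. Extend $g$ linearly on the simplices. On a simplex in $F$, both $u_F^Tg$ and $u_F^T\ell$ are positive, so the linear homotopy between $g$ and $\ell$ has no zero. The degree is therefore that of $g$. This is the signed number of simplices whose labels generate a cone containing a fixed generic vector. ∎

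Bisection by degree goes back at least to Kearfott [9], and a discrete form of it is used in [5]. For adaptive subdivision of the boundary, see [7]. Our version follows.

**Bisection Algorithm**

**Step 0.** Let $\mathcal Q$ consist of the cubes of level $0$ that meet $B(0,R)$. Set $j=0$.

**Step 1.** Examine the faces of the cubes in $\mathcal Q$. Whenever an examined face is not clear, split it into $2^{n-1}$ faces of the next level and examine these. Proceed level by level until all unsplit faces are clear.

**Step 2.** Compute the degree on each cube of $\mathcal Q$. If all degrees vanish, give up. Otherwise choose a cube $Q_j$ of nonzero degree and examine it.

**Step 3.** Replace $\mathcal Q$ by the $2^n$ cubes of level $j+1$ in $Q_j$. Increase $j$ by one and go to step 1.

The algorithm stops at once if any examined cell passes. Under (D) it never gives up, since the degree is additive.

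We call the iteration with index $j$ *stage $j$*. Let $W_{ji}$, $i\ge j$, be the number of faces of level $i$ split in stage $j$, and let $J$ be the number of cubes $Q_j$ that fail the test (2.2). Each stage begins with at most $C^n$ faces, and each split creates $2^{n-1}$ more. Hence the number of evaluations is at most

$$C^n\Big(1+J+\sum_{0\le j\le i}W_{ji}\Big), \tag{2.4}$$

and

$$W_{ji}\le C^n2^{(i-j)(n-1)}. \tag{2.5}$$

All the cells examined lie in $B(0,2R)$.

## 3. The Accelerated Bisection Algorithm

The *search* consists of two processes which take turns, one cell at a time. The first is the bisection algorithm. The second examines all cubes that meet $B(0,R)$, in order of level. The search ends when either process finds a cell that passes, or when the first gives up. We write $T$ for the number of evaluations it uses.

After the search we use secant steps. Let $\gamma=1/(10n)$ and $k_0=\lceil\log_2(500n)\rceil$. Let $e^{(k)}$ be the unit vector whose index is congruent to $k$ modulo $n$.

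**Accelerated Bisection Algorithm (ABA)**

**Step 0.** Run the search to obtain a passing pair $(x,h)$ and its matrix $A$. Set $t_k=h\,2^{-\tau^k-k}$.

**Step 1.** Starting from $x$, take $\nu$ chord steps $y\mapsto y-A^{-1}\ell(y)$, where $\nu$ is the least integer with $2^{1-\nu}h\le\gamma t_{k_0+n}/10$. Set $y^{k_0},\dots,y^{k_0+n}$ equal to the result.

**Step 2.** Write $x^j=y^j+t_je^{(j)}$. For $k=k_0+n,\,k_0+n+1,\dots$, solve

$$\sum_{j=k-n}^k\lambda_j=1,\qquad\sum_{j=k-n}^k\lambda_j\ell(x^j)=0,$$

and set $y^{k+1}=\sum_j\lambda_jx^j$.

After its first iteration, step 2 needs one new evaluation for each $k$. It is a sequential secant method in which the displacements $t_je^{(j)}$ keep the points in general position. The order $\tau$ of such methods is well known [12], [2]. Related safeguards appear in Martínez [10], and cyclic coordinate displacements in Polak [13]. We give a proof because we need uniform constants.

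**Lemma 3.1.** Let $\ell(x^*)=0$ and $\|\ell'(x^*)^{-1}\|\le\mu$. Suppose that, for some $k\ge k_0+n$,

$$\|y^j-x^*\|\le\gamma t_j\quad(k-n\le j\le k),\qquad K\mu h\,2^{n+1-k}\le\gamma/100.$$

Then, for every $j>k$, $y^j$ is uniquely defined and $\|y^j-x^*\|\le\gamma t_j/10$.

**Proof.** By induction it suffices to treat $y^{k+1}$. Let $f=\ell'(x^*)^{-1}\ell$. For $k-n\le j\le k$ we have $\|x^j-x^*\|\le(1+\gamma)t_j$ and $t_j\le h2^{n-k}$, so

$$\|f(x^j)-(x^j-x^*)\|\le K\mu t_j^2\le\gamma t_j. \tag{3.1}$$

Thus $v^j=f(x^j)/t_j$ satisfies $\|v^j-e^{(j)}\|_1\le2\gamma\sqrt n\le\frac15$. It follows that $v^{k-n},\dots,v^{k-1}$ are independent, and that $v^k=\sum_{j<k}c_jv^j$ with $\sum|c_j|\le\frac54\cdot\frac65=\frac32$.

The solutions of $\sum\lambda_j\ell(x^j)=0$ are therefore given by $\lambda_j=-\lambda_kc_jt_k/t_j$ for $j<k$. Since $t_k/t_j\le\frac12$, exactly one of them has sum $1$, and it has $|\lambda_k|\le4$. By (3.1),

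$$\|y^{k+1}-x^*\|\le K\mu\sum_j|\lambda_j|t_j^2\le10K\mu\,t_kt_{k-n}.$$

The equation for $\tau$ gives $t_kt_{k-n}=h2^{n+1-k}t_{k+1}$, and the result follows. ∎

**Theorem 3.2.** Assume (2.1), and suppose the search finds a passing pair. Then there is a zero $x^*$ with $\|y^k-x^*\|\le\gamma t_k/10$ for all $k\ge k_0$. For $0<\varepsilon\le R/2$, this bound falls below $\varepsilon$ after at most $T+Cn^2+\log_\tau\log_2(R/\varepsilon)$ evaluations.

**Proof.** Lemma 2.2(i) gives $x^*$, the bound for $k\le k_0+n$, and $K\mu h\le\frac14$ for $\mu=\|\ell'(x^*)^{-1}\|$. By the choice of $k_0$, Lemma 3.1 applies with $k=k_0+n$.

Next, $\tau^n(\tau-1)=1$ implies $\tau<2$ and $\tau^n\le3n$; otherwise $\tau<1+1/(3n)$ and $\tau^n<e^{1/3}$. Hence $\tau^{k_0+n}\le Cn^2$ and $\nu\le Cn^2$. Finally, $y^k$ is available after at most $T+\nu+k$ evaluations, and $t_k\le R2^{-\tau^k}$. ∎

The asymptotic efficiency of ABA is thus at least $\log\tau$. This exceeds the value $(n+m+1)^{-1}\log(m+2)$ of [16] for every $m$, because $\tau^{n+m+1}=\tau^n+1+\tau+\dots+\tau^m>m+2$.

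## 4. Global Efficiency of ABA

It remains to bound $T$. We begin with the worst case, for which we also consider the hypothesis

$$\|\ell'(x)^{-1}\|\le\mu\qquad\text{whenever}\qquad\|\ell(x)\|\le1/(K\mu^2). \tag{4.1}$$

**Lemma 4.1.** Assume (2.1) and (D). If some zero $x$ has $\|\ell'(x)^{-1}\|\le\mu$, then $T\le C^n(1+K\mu R)^n$. If (4.1) holds, then $T\le C^n(1+K\mu R)^{n-1}$.

**Proof.** Let $I$ be the least level with $h_I\le1/(9K\mu)$, so that $2^I\le\max(1,18K\mu R)$.

In the first case, a cube of level $I$ containing the zero passes, by Lemma 2.2(ii). By (2.3), the second process reaches it within $C^n2^{In}$ evaluations.

Under (4.1), the same lemma shows that every low cell of level at least $I$ passes. Each $Q_j$ contains a zero and so is low. Thus $J\le I$, and $W_{ji}=0$ for $i\ge I$. Now (2.4) and (2.5) give the bound $C^n2^{I(n-1)}$. ∎

We turn to the system $\ell(x)=b$. Fix $\ell$ satisfying (2.1), let $b$ be uniform in $B(0,\sigma)$, and apply the search to $\ell-b$. Put

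$$N=\max\{1,R\sqrt{K/\sigma}\},\qquad\rho=R/N,\qquad u_i=h_i/\rho=N2^{-i}.$$

Then $K\rho^2\le\sigma$ and $Kh_i^2\le\sigma u_i^2$.

We cannot simply average Lemma 4.1. If $\ell(x)=(x_1^3,x_2,\dots,x_n)$ near the origin, the constant $\mu$ for $\ell-b$ grows like $|b_1|^{-2/3}$, and $\mu^{n-1}$ has infinite mean for $n\ge3$. We count cells directly instead. There are two difficulties: $\ell'$ may be arbitrarily large, and the cubes chosen by the algorithm depend on $b$. The next lemma removes the first.

**Lemma 4.2.** Let $H$ be an affine subspace of dimension $d$, and let $0<u\le1$. The set

$$\{y\in H\cap B(0,2R):\|\ell(y)\|\le2\sigma\}$$

is a union of at most $(CN/u)^d$ sets $E$ with $\operatorname{diam}E\le\rho u$ and $\operatorname{diam}\ell(E)\le2\sigma u$.

**Proof.** Cover $H\cap B(0,2R)$ by at most $(9N)^d$ balls of diameter $\rho$ in $H$. Let $P$ be one of them, let $P_0$ be the part of our set in $P$, and let $A$ be the Jacobian at the center of $P$. For $y,z\in P$,

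$$\|\ell(y)-\ell(z)-A(y-z)\|\le K\rho\|y-z\|\le(\sigma/\rho)\|y-z\|. \tag{4.2}$$

Hence $\|A(y-z)\|\le5\sigma$ for $y,z\in P_0$. The mapping $y\mapsto(y,\rho Ay/\sigma)$ therefore takes $P_0$ to a set of diameter at most $6\rho$ in a $d$-dimensional affine subspace of $\mathbb R^{2n}$.

Divide this image into at most $(25/u)^d$ sets of diameter at most $\rho u$, and take their preimages $E$. For $y,z\in E$ we have $\|y-z\|\le\rho u$ and $\|A(y-z)\|\le\sigma u$. By (4.2), $\|\ell(y)-\ell(z)\|\le2\sigma u$. ∎

The volume estimate in the next proof is of the kind used in Yomdin's quantitative Sard theorem [17].

**Lemma 4.3.** Suppose $u_i\le1$.

(i) For $j\le i$, $\ \mathbb E\,W_{ji}\le C^nN^{n-1}2^ju_i^2$.

(ii) The probability that a cube $Q_i$ is chosen and fails the test is at most $C^nN^nu_i$.

**Proof.** Write $u=u_i$ and $h=h_i=\rho u$. We call the sets of Lemma 4.2 *pieces*; they do not depend on $b$. A piece $E$ is *hit* if $\operatorname{dist}(b,\ell(E))\le\sigma u^2$. It is *flat* if there are $z\in E$ and a unit vector $v$ with

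$$|v^T\ell'(z)(y-z)|\le9Kh^2\qquad\text{for all }y\in E.$$

If a flat piece is hit, then

$$\|b-\ell(z)\|\le3\sigma u,\qquad|v^T(b-\ell(z))|\le11\sigma u^2.$$

Let $V_n$ be the volume of the unit ball of $\mathbb R^n$. These conditions confine $b$ to a set of volume at most $22\sigma u^2V_{n-1}(3\sigma u)^{n-1}$. Since $V_{n-1}\le nV_n$, a flat piece is hit with probability at most $C^nu^{n+1}$.

(i) The faces of stage $j$ lie in grid hyperplanes of level $j$ that meet $B(0,2R)$. There are at most $5n^{3/2}2^j$ such hyperplanes. Apply Lemma 4.2 to each, with $d=n-1$. Every resulting piece is flat, since $v$ can be taken orthogonal to $\ell'(z)(H-z)$.

A split face of level $i$ is low for $\ell-b$, so it contains a point $y$ with $\|\ell(y)-b\|\le\sigma u^2$. Then $\|\ell(y)\|\le2\sigma$, and $y$ lies in a piece that is hit. By (2.3), a piece meets at most $C^n$ faces of level $i$. Thus

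$$\mathbb E\,W_{ji}\le C^n2^j(N/u)^{n-1}u^{n+1}.$$

(ii) Apply Lemma 4.2 with $H=\mathbb R^n$. The cube $Q_i$ contains a point $y$ with $\ell(y)=b$. If the cube fails, then $s(\ell'(y))<9Kh$ by Lemma 2.2(ii). A piece containing $y$ is therefore flat and is hit. The probability that some flat piece is hit is at most $C^n(N/u)^nu^{n+1}$. ∎

Part (i) counts faces in all cubes of level $j$, chosen or not. This removes the dependence on the algorithm's choices but loses a factor $2^j$. We recover the loss from (2.5), which improves as $j$ grows.

**Theorem 4.4.** Let $n\ge2$, let $\ell$ satisfy (2.1), and let ABA be given $K$ and $R$. In each case below, ABA converges to a zero with R-order at least $\tau$ per evaluation. For every $0<\varepsilon\le R/2$, it produces a point certified to be within $\varepsilon$ of this zero in at most $G+\log_\tau\log_2(R/\varepsilon)$ evaluations, where $G$ does not depend on $\varepsilon$.

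(a) If (D) holds and some zero $x$ has $\|\ell'(x)^{-1}\|\le\mu$, then $G\le C^n(1+K\mu R)^n$.

(b) If (D) and (4.1) hold, then $G\le C^n(1+K\mu R)^{n-1}$.

(c) Suppose $\ell-b$ satisfies (D) for every $b\in B(0,\sigma)$, and apply ABA to $\ell-b$ with $b$ uniform in this ball. Then the conclusions hold with probability one, and

$$\mathbb E\,G\le C^n(1+KR^2/\sigma)^{(n-1)/2}.$$

The algorithm uses neither $\mu$ nor $\sigma$.

**Proof.** By Theorem 3.2 we may take $G=T+Cn^2$, so (a) and (b) follow from Lemma 4.1. For (c) we estimate the mean of (2.4).

The levels with $u_i>1$ have $2^i<N$. By (2.5), they contribute at most $C^nN^{n-1}$ to $\sum W_{ji}$.

Now fix a level $i$ with $u=u_i\le1$. Since $2^i=N/u$, Lemma 4.3(i) and (2.5) give

$$\mathbb E\,W_{ji}\le C^nN^{n-1}\min\{2^ju^2,\ (2^ju)^{-(n-1)}\}.$$

For $2^j\le u^{-3/2}$ use the first entry; these entries sum to at most $2\sqrt u$. For $2^j>u^{-3/2}$ use the second. Here $2^ju>1$ and $n\ge2$, so it is at most $(2^ju)^{-1}$, and these entries also sum to at most $2\sqrt u$. Therefore

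$$\sum_j\mathbb E\,W_{ji}\le4C^nN^{n-1}\sqrt{u_i}.$$

The $u_i$ decrease geometrically, so summing over $i$ gives $\mathbb E\sum W_{ji}\le C^nN^{n-1}$.

By Lemma 4.3(ii),

$$\mathbb E\,J\le\sum_{i\ge0}\min\{1,\,C^nN^{n+1}2^{-i}\}\le Cn(1+\log N). \tag{4.3}$$

Thus $\mathbb E\,T\le C^nN^{n-1}$. In particular the search ends with probability one, and by (D) it ends with a passing pair. ∎

For fixed $K$, $R$ and $\sigma$, part (c) gives an expected total of $e^{O(n)}+O(n)\log\log(1/\varepsilon)$ evaluations. The exponential factor does not multiply the term in $\varepsilon$.

Further smoothness lowers the exponent in (c). We use the Yomdin–Gromov lemma [4] in the following form. A compact semialgebraic subset of a unit cube, of dimension at most $d$, is a finite union of images of $C^2$ mappings defined on cubes $(0,1)^{d'}$, $d'\le d$, whose first and second partial derivatives are bounded by $1$. The number of mappings is bounded in terms of the ambient dimension and the number and degrees of the defining polynomials.

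**Theorem 4.5.** In the setting of Theorem 4.4(c), suppose also that $\ell$ is of class $C^r$, $r\ge3$, with $\|D^r\ell\|\le K_r$, and that $K_r$ is given. Then a modification of ABA satisfies the same conclusions with

$$\mathbb E\,G\le C_{n,r}\big[(1+K_rR^r/\sigma)^{(n-1)/r}+\log(2+KR^2/\sigma)\big].$$

**Proof.** In this proof, constants may depend on $n$ and $r$. When a face of level $i$ is examined, also interpolate $\ell$ by a polynomial of degree at most $r-1$, at a fixed unisolvent set scaled to the face. The error on the face is at most $C_1K_rh_i^r$ for a known constant $C_1$. Now call the face clear if the norm of the polynomial exceeds this error bound throughout the face.

A clear face can be subdivided, without evaluations, into parts on each of which a known vector has positive inner product with $\ell$. So Lemma 2.3 remains true. The test (2.2) is unchanged, and so are (2.4), (2.5) and (4.3). The last of these gives the logarithmic term.

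To count split faces, redefine $N=\max\{1,R(K_r/\sigma)^{1/r}\}$, with $\rho=R/N$ and $u_i=h_i/\rho$. A split face with $u=u_i\le1$ contains a point $y$ with $\|\ell(y)-b\|\le C\sigma u^r\le C\sigma u^2$.

Let $P$ be a ball of diameter $\rho$ in a grid hyperplane. Measure points from its center in units of $\rho$, and values in units of $\sigma$. On $P$ we then have $\ell=\pi+f$, where $\pi$ is the Taylor polynomial of degree $r-1$, and $f$ and its first two derivatives are bounded by $C$. The points $y$ just described have $\|\pi(y)\|\le C$.

Apply the Yomdin–Gromov lemma, after a fixed rescaling, to $\{(y,\pi(y)):y\in P,\ \|\pi(y)\|\le C\}$. We obtain at most $C$ mappings $(\phi,\pi\circ\phi)$ for which $\phi$ and $\ell\circ\phi$ have first and second derivatives bounded by $C$. Cut their domains into cubes of side at most $u$. The images under $\phi$ form at most $Cu^{-(n-1)}$ pieces of diameter at most $Cu$. By Taylor's formula for $\ell\circ\phi$, the mapping $\ell$ takes each piece to within $Cu^2$ of an $(n-1)$-dimensional disc of radius $Cu$.

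Thus each piece meets at most $C$ faces of level $i$, and $b$ is within $Cu^2$ of its image with probability at most $Cu^{n+1}$. Summing over the balls $P$ and the hyperplanes gives Lemma 4.3(i) for the new $N$. The summation in Theorem 4.4 completes the proof. ∎

## 5. Lower Bounds

In this section an algorithm may be randomized, may evaluate $\ell$ anywhere, and may know all the parameters. It *solves* a class of mappings to accuracy $\varepsilon$ if, for every member, it stops with probability one and returns a point within $\varepsilon$ of a zero. Its *cost* is the supremum over the class of the expected number of evaluations.

We call $\ell$ *admissible* if it satisfies (2.1) and Merrill's condition with $M=I$, $w=0$ and $S$ interior to $B(0,R)$.

The first theorem shows that, under the hypotheses of [16], the boundary condition gives no essential worst case advantage over exhaustive search. Hiding a zero at the end of a long path is the idea of [8]. Here the path can be made arbitrarily thin, because the hypotheses allow $\ell$ to be arbitrarily small away from its zero.

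**Theorem 5.1.** There is an absolute constant $C$ with the following property. Let $n\ge2$ and $K\mu R\ge C$, and consider the admissible mappings that have a unique zero, at which $\|\ell'^{\,-1}\|\le\mu$. Every algorithm that solves this class to accuracy $1/(K\mu)$ has cost at least $(K\mu R/C)^n$.

**Proof.** We may assume the cost is finite. Let $m$ be the least positive integer that is at least twice the cost. On every member of the class, the algorithm succeeds within $m$ evaluations with probability at least $\frac12$. We construct a random member.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. The mapping

$$\beta_z(x)=\mu^{-1}\chi(\|x-z\|/\delta)(x-z)$$

has a Jacobian with Lipschitz constant at most $C_0/(\mu\delta)$, for an absolute $C_0\ge1$. Take $\delta=2C_0/(K\mu)$. We may assume $R\ge100\delta$. A maximal subset $Z$ of $B(0,R/2)$ with mutual distances greater than $5\delta$ has $|Z|\ge(R/10\delta)^n\ge100$.

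Choose $z$ uniformly in $Z$ and $a^1,\dots,a^m$ uniformly in $B(0,R/2)$, all independently. Put $a^0=0$ and $a^{m+1}=z$, and let $I_i$ be the segment $[a^{i-1},a^i]$.

Let $0<\omega<\delta$ be small. Smooth the indicator of the $2\omega$-neighborhood of $I_i$ with a fixed kernel of radius $\omega$, and call the result $\psi_i$. Let $\Psi_i$ be the time-one flow of the field $\psi_i(x)(a^{i-1}-a^i)$. This diffeomorphism translates $B(a^i,\omega)$ onto $B(a^{i-1},\omega)$, and it fixes all points farther than $3\omega$ from $I_i$.

Let $\Theta$ be a smooth radial diffeomorphism about $z$, with a fixed profile, which is the identity outside $B(z,2\delta)$ and equals $z+(\omega/\delta)(x-z)$ on $B(z,\delta)$. Define

$$g=\Psi_1\circ\dots\circ\Psi_{m+1}\circ\Theta,\qquad\ell=\eta g+\beta_z.$$

For fixed $\omega$, the second derivatives of $g$ have a bound independent of the random choices. We can therefore fix $\eta>0$, also independent of them, so that (2.1) holds.

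On $B(z,\delta)$ we have $g(x)=(\omega/\delta)(x-z)$, so $\ell(x)$ is a positive multiple of $x-z$. Elsewhere $\ell=\eta g\ne0$, because $g$ is one-to-one. Thus $z$ is the only zero, and $\ell'(z)=(\mu^{-1}+\eta\omega/\delta)I$. Outside $B(0,3R/4)$ we have $\ell(x)=\eta x$. Hence $\ell$ belongs to the class.

Consider an auxiliary run in which the $k$th query $x^k$, $k\le m$, receives the answer $\eta\,\Psi_1\circ\dots\circ\Psi_k(x^k)$. Let $x^{m+1}$ be the point returned, and set any of these points that the run does not produce equal to $0$. Then $x^k$ depends only on $a^1,\dots,a^{k-1}$ and on the random choices of the algorithm. In particular, all these points are independent of $z$. The probability that one of them lies in $B(z,2\delta)$ is at most $(m+1)/|Z|$.

Next let $k<i\le m+1$. The point $a^{i-1}$ is uniform and independent of $(x^k,a^i)$. If $\|x^k-a^i\|\ge\sqrt\omega$ and $x^k$ is within $3\omega$ of $I_i$, then $a^{i-1}$ lies in a cone with apex $a^i$, axis through $x^k$, and half-angle $\arcsin(3\sqrt\omega)$. Since $n\ge2$, the probability of this tends to zero with $\omega$, uniformly in $x^k$ and $a^i$. For $i\le m$, the probability that $\|x^k-a^i\|<\sqrt\omega$ also tends to zero uniformly. For $i=m+1$ and small $\omega$, that inequality implies $x^k\in B(z,2\delta)$, an event already counted.

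We may therefore fix $\omega$ so that, outside an event of probability $(m+1)/|Z|+\frac14$, every $x^k$ avoids $B(z,2\delta)$ and is farther than $3\omega$ from every $I_i$ with $i>k$. In that case each auxiliary answer equals $\ell(x^k)$. The auxiliary run is then the true run, and it does not succeed within $m$ evaluations, since $1/(K\mu)\le\delta$.

It follows that $(m+1)/|Z|\ge\frac14$. The cost is thus at least $|Z|/9\ge(R/30\delta)^n$. ∎

For the other two bounds we use a theorem of Chen and Teng [6]. A *discrete Brouwer function* is a mapping $F:\{1,\dots,m\}^n\to\{0,\pm e^1,\dots,\pm e^n\}$ such that $v+F(v)$ always lies in the grid, and no two points at $\infty$-distance $1$ carry opposite nonzero values. Every such function has a zero. Their theorem states that, for fixed $n\ge2$ and all large $m$, a randomized algorithm that always finds a zero makes at least $c_nm^{n-1}$ queries on average for some $F$, where $c_n>0$.

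**Theorem 5.2.** For each $n\ge2$ there is $c_n>0$ with the following properties.

(i) If $K\mu R$ is sufficiently large, every algorithm that solves the admissible mappings satisfying (4.1) to accuracy $1/(K\mu)$ has cost at least $c_n(K\mu R)^{n-1}$.

(ii) Let $KR^2/\sigma$ be sufficiently large, and consider those $\ell$ for which $\ell-b$ is admissible for all $b\in B(0,\sigma)$. Suppose that, for each such $\ell$ and uniform $b$, an algorithm returns with probability one a point within $\sqrt{\sigma/K}$ of a zero of $\ell-b$. Then for some such $\ell$ its expected number of evaluations is at least $c_n(KR^2/\sigma)^{(n-1)/2}$.

**Proof.** Let $F$ be a discrete Brouwer function, and let $w$ be the center of its grid. For $v\in\mathbb Z^n$ outside the grid, put $F(v)=-\operatorname{sign}(v_i-w_i)e^i$, where $i$ is the first index maximizing $|v_i-w_i|$. An outside point with value $-e^i$ has $v_i\ge m+1$, while every point with value $e^i$ has $v_i\le m-1$. The symmetric statement holds at the opposite side. Hence no unit cube has opposite nonzero values at two vertices.

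Fix a smooth $\phi\ge0$, supported in $(-1,1)$, whose integer translates sum to $1$. Set

$$f(x)=-\sum_{v\in\mathbb Z^n}F(v)\prod_{i=1}^n\phi(x_i-v_i).$$

One value of $f$ costs at most $2^n$ queries to $F$. On a unit cube with no zero of $F$ among its vertices, $\|f\|_1=1$. Thus, for $\|a\|_1\le\frac14$, a point within distance $1$ of a zero of $f-a$ yields a zero of $F$ after at most $5^n$ further queries.

If $t=\|x-w\|_\infty>m+4$ and $\|y-x\|\le1$, then

$$(f(x)-a)^T(y-w)\ge t-3-(t+1)/4>0.$$

This is Merrill's condition for $f-a$.

Up to translation, only finitely many restrictions of $f$ to a closed unit cube occur, whatever $F$ and $m$ are. So $f'$ has a Lipschitz constant $K_0\ge1$ depending only on $n$. By Sard's theorem, some $a^0$ with $\|a^0\|_1\le\frac14$ is a regular value of all these restrictions. By compactness there is $\mu_0\ge1$, depending only on $n$, such that $\|f'(x)^{-1}\|\le\mu_0$ whenever $\|f(x)-a^0\|\le1/(K_0\mu_0^2)$.

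For $d>0$, take $m=\lfloor R/(2\sqrt n\,d)\rfloor$ and

$$\ell(x)=(Kd^2/K_0)\big(f(w+x/d)-a\big).$$

This mapping is admissible when $m>4$ and $\|a\|_1\le\frac14$.

For (i), take $a=a^0$ and $d=K_0\mu_0/(K\mu)$. Then (4.1) holds.

For (ii), take $a=0$ and define $d$ by $Kd^2/K_0=4\sqrt n\,\sigma$. Subtracting $b\in B(0,\sigma)$ then amounts to using some $a$ with $\|a\|_1\le\frac14$.

In both cases the required accuracy is at most $d$. Simulating the algorithm, and drawing $b$ ourselves in case (ii), we therefore find a zero of $F$. The theorem of Chen and Teng gives both bounds. ∎

The exponent in Theorem 4.5 is sharp for the same reason. Use $\ell(x)=4\sqrt n\,\sigma f(w+x/d)$, with $d$ a sufficiently large multiple of $(\sigma/K_r)^{1/r}$. The lower bound is of order $m^{n-1}$, which is of order $(K_rR^r/\sigma)^{(n-1)/r}$. For these mappings $KR^2/\sigma$ can be taken of order $m^2$, so the logarithmic term is negligible.

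## 6. Global Convergence with Unknown Constants

The algorithm of [16] is not told $K$ or $R$. We can also do without them, at the price of the error certificate and a small loss in the bound. Since (2.1) and (D) remain true when $K$ and $R$ increase, we round both up to powers of two.

**Theorem 6.1.** There is a deterministic algorithm, given only $n$ and values of $\ell$, with the following property. Let $\ell$ satisfy (2.1) and (D) with $K=2^p$ and $R=2^q$, for positive integers $p$ and $q$. Suppose the search with these constants ends after $T$ evaluations. Then the algorithm converges to a zero with R-order at least $\tau$ per evaluation. For $0<\varepsilon\le\frac14$, its iterates are within $\varepsilon$ of this zero after at most

$$Cn^2p^3q^2\,T+k_\varepsilon+(n+1)\log_2k_\varepsilon$$

evaluations, where $k_\varepsilon=\log_\tau\log_2(1/\varepsilon)$.

**Proof.** We interleave the searches with constants $(2^{p'},2^{q'})$, for all positive integers $p'$ and $q'$. In round $t$, such a search receives one evaluation if $(p'q')^2$ divides $t$. The first $t$ rounds use at most $3t$ evaluations, and the search $(p,q)$ ends by round $t^*=(pq)^2T$. A search that gives up, or cannot carry out a step, is dropped.

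When a search with constant $K'=2^{p'}$ finds a passing pair $(x,h)$, suspend the others and perform steps 1 and 2 of ABA. Let $k_1=2(k_0+n+2)$. At each *checkpoint* $k=k_1,2k_1,4k_1,\dots$, put $\hat K_k=2^{k/2}K'$ and require the following.

1. $\|y^j-y^k\|\le\gamma t_j/2$ for $k-n\le j\le k$.
2. The pair $(y^k,\gamma t_k/4)$ passes with $\hat K_k$ in place of $K$. Call its matrix $A_k$.
3. $2\hat K_k\|A_k^{-1}\|h\,2^{n+1-k}\le\gamma/100$.

If a requirement fails, or a secant step is not uniquely defined, drop this search and resume the others.

We first give a sufficient condition for meeting a checkpoint. Suppose $\hat K_k\ge K$, and some zero $x^*$, with $\mu=\|\ell'(x^*)^{-1}\|$, satisfies

$$\|y^j-x^*\|\le\gamma t_j/10\quad(k-n\le j\le k),\qquad4\hat K_k\mu h\,2^{n+1-k}\le\gamma/100. \tag{6.1}$$

Requirement 1 is immediate. Lemma 2.2(ii), with $y=x^*$ and constant $\hat K_k$, gives requirement 2 and $\|A_k^{-1}\|\le2\mu$. Requirement 3 follows.

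If $K'\ge K$, then Theorem 3.2 and the inequality $K'\mu h\le\frac14$ give (6.1) at every checkpoint. Such a run is never dropped.

For arbitrary $K'$, suppose a checkpoint with $\hat K_k\ge K$ is met. Lemma 2.2(i) gives a zero $x^*$ within $\gamma t_k/2$ of $y^k$, with $\mu\le2\|A_k^{-1}\|$. Requirements 1 and 3 then give the hypotheses of Lemma 3.1, so $\|y^j-x^*\|\le\gamma t_j/10$ for all $j>k$. At any later checkpoint $k'$ we have $k'-n>k$ and $\hat K_{k'}2^{-k'}\le\frac14\hat K_k2^{-k}$. Thus (6.1) holds there, and again the run is never dropped.

A run that is dropped therefore ends by index $\max(k_1,4p)$, after at most $Cn^2p$ evaluations. At most $3t^*$ runs are started by round $t^*$, and one of them is never dropped. For that run, $h\le2^{q'}\le2^{t^*}$, and $\|y^k-x^*\|\le h2^{-\tau^k}$ for $k>\max(k_1,4p)$.

Since $1/\log\tau\le Cn$, the error is at most $\varepsilon$ once $k\ge k_\varepsilon+Cnt^*$. The checkpoints up to index $k$ use at most $(n+1)\log_2k$ evaluations. Adding these counts gives the bound, and the order follows from it. ∎

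This bound is linear in $T$, so all three estimates of Theorem 4.4 carry over, with the rounded constants and the extra factor $Cn^2p^3q^2$. In particular, under the hypotheses of [16] and with no further information, we obtain global convergence, a higher asymptotic efficiency, and a bound on the total number of evaluations that depends only on $n$, $K$, $\mu$, $R$ and $\varepsilon$.
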